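\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{label=(\alph*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\adisc}{\operatorname{adisc}}
\newcommand{\ovld}{\operatorname{ovld}}
\newcommand{\Greedy}[1]{\textsc{Greedy}$[#1]$}

\title{Balls and Bins and the Maximum Load under Random Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

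\begin{abstract}
We study $n$ initially empty bins under an unbounded sequence of insertions and deletions. Insertions use \Greedy{d} for a fixed $d\ge2$, and deletions remove a ball from a random non-empty bin. For $d=2$ and insertion probabilities $\beta(t)$ bounded away from $0$ and $1$, Berenbrink, Friedetzky, Kling and Nagel bounded the \emph{overload} (maximum load minus the highest average so far) by $\log\log n+O(1)$. They obtained the same bound for the \emph{discrepancy} (maximum load minus the current average) if the load has recently been growing at a constant rate.

We show that, at any fixed time and with high probability, the overload is at most $\log_d\ln n+O(1)$ for every order of insertions and deletions that is independent of the bin choices. If insertions keep a constant share of the steps and the recent average load is at least a large constant times $\ln\ln n$, we determine the maximum load itself, with an additive error that is $O(1)$ in probability. The formula involves only a random walk that describes a single bin.

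For insertion probabilities bounded away from $0$, it follows that the discrepancy bound already holds if $\beta\ge1/2-O(1/\ln n)$ in the recent past. This proves two conjectures of Berenbrink et al. Under the above load condition we show that the order $1/\ln n$ is best possible.
\end{abstract}

\section{Introduction.}

The \Greedy{d} strategy places each ball into a least loaded of $d$ independent, uniformly random bins. For fixed $d\ge2$ and $n$ bins, the maximum load exceeds the average by $\log_d\ln n+O(1)$ with high probability (w.h.p., that is, with probability $1-n^{-\Omega(1)}$). This was shown in~\cite{ABKU99} for $n$ balls and in~\cite{BCSV06} for any larger number. In most applications balls also leave the system, and it is natural to ask how much of this guarantee survives.

\paragraph{Random Deletions.}
If an oblivious adversary selects the balls to be deleted, \Greedy{2} can be as bad as a single choice~\cite{BK22}. Berenbrink, Friedetzky, Kling and Nagel~\cite{BFKN25} showed that random deletions are less harmful. In their model, step $t$ is an insertion with probability $\beta(t)$, and otherwise a random non-empty bin loses a ball. Their main result \cite[Theorem~4.1]{BFKN25} assumes $d=2$ and insertion probabilities bounded away from $0$ and $1$. It states that, at any fixed time, the maximum load is w.h.p.\ at most $\log\log n+O(1)$ above the \emph{highest average so far}. The same holds relative to the \emph{current average} if the last $n^4$ steps are \emph{$c$-good}. This means that $\beta$ averages at least $(1+\epsilon)/2$ on each subinterval of length at least $cn$, for constants $c,\epsilon>0$. The authors conjecture that neither the margin $\epsilon$ nor the distance from $1$ is needed. To our knowledge, these are the best bounds available for the model.

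\paragraph{Results in Brief.}
We prove both conjectures, and we remove all assumptions on the insertion probabilities from the overload bound. Our main result goes beyond sufficient conditions for a small discrepancy. In a heavily loaded system in which insertions keep a constant share of the steps, it gives the maximum load up to an additive constant, whether the total load grows, stagnates, oscillates or falls.

\subsection{Our Contribution.}

Fix $d\ge2$. The system starts empty, and $x(t)$ is its load vector after step $t$, sorted non-increasingly. A deletion hits either a uniformly random non-empty bin (\emph{bin rule}) or a uniformly random ball (\emph{ball rule}). Our statements cover both rules unless we name one. An attempted deletion in an empty system is an \emph{idle} step and does not count as a deletion.

The total loads $m(0)=0,m(1),\dots$ form the \emph{load path}, a non-negative sequence with increments in $\{-1,0,1\}$. We regard it as fixed in advance. The model of~\cite{BFKN25} reduces to this one by conditioning on its coin tosses. Write $\mu(t)=m(t)/n$ and $f(t)=\lfloor\mu(t)\rfloor$, and let
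\[
\disc(t)=x_{\max}(t)-\mu(t),\qquad \ovld(t)=x_{\max}(t)-\max_{s\le t}\mu(s).
\]
For a vector $y$, let $\adisc(y)$ be the largest distance between an entry and the mean of $y$. We denote by $A(r,s)$ and $D(r,s)$ the numbers of insertions and deletions in $(r,s]$, each divided by $n$. Thus $\mu(s)-\mu(r)=A(r,s)-D(r,s)$.

\begin{definition}\label{def:reg}
Let $\rho\in(0,1]$. The load path is \emph{$\rho$-regular at $t$} if
\begin{equation}\label{eq:reg}
A(r,s)\ge\rho\,(s-r)/n-1
\end{equation}
for all $0\le r\le s\le t$ with $s\ge t-n^2$. It is \emph{$K$-heavy at $t$} if $t\ge Kn\ln n$ and, throughout $[t-Kn\ln n,t]$, the average load is at least $K\ln\ln n$ (bin rule) or at least $\ln^3n$ (ball rule).
\end{definition}

Insertion probabilities bounded away from $0$ produce a regular path except with probability $e^{-\Omega(n)}$. Under the bin rule, $m(t)\ge2Kn\ln n$ suffices for the path to be $K$-heavy.

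Our formula uses a \emph{reference bin}. Each deletion hits this bin with probability $1/n$, and the bin receives balls only when they are needed to keep its load at $f(s)$ or above. Formally, let the $\xi_s$ be independent, with $\xi_s\sim\mathrm{Bernoulli}(1/n)$ in deletion steps and $\xi_s=0$ otherwise, and put $N(r,s)=\sum_{r<u\le s}\xi_u$. The load of the reference bin at time $t$ is
\[
Z=\max_{0\le s\le t}\bigl(f(s)-N(s,t)\bigr).
\]
For $k\in\Z$ define
\begin{equation}\label{eq:q}
q(k)=\max_{\ell\in\N_0}\;e^{-d^\ell}\,\PP[Z\ge k-\ell],\qquad\text{and let}\qquad
\kappa=\max\{k: q(k)\ge1/n\}.
\end{equation}
The number $\kappa$ is determined by $n$, $d$, $t$ and the load path. Our results hold at any fixed time $t$, however large.

\begin{enumerate}
\item If the path is regular and heavy, then $x_{\max}(t)=\kappa+O(1)$. The error has an exponential tail, down to any inverse polynomial probability. The upper bound needs regularity only (Theorem~\ref{thm:main}).

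\item For \emph{every} path, w.h.p.\ $\ovld(t)\le\log_d\ln n+O(1)$. This is a special case of a discrepancy bound for all paths. Under the bin rule we give a lower bound of the same form, valid as long as no bin runs empty (Theorem~\ref{thm:all}). The constants in these two bounds do not match.

\item Suppose that the insertion probabilities are bounded away from $0$. Then only the highest average in the last $O(n\ln n)$ steps matters. If $\beta\ge1/2-O(1/\ln n)$ in these steps, then w.h.p.\ $\disc(t)\le\log_d\ln n+O(1)$. If $\beta=1/2-\epsilon$ in these steps and the path is heavy, we compute the discrepancy up to $O(1)$ in probability (Theorem~\ref{thm:beta}). For $\epsilon\to0$ it is
\[
(4+o(1))\,\epsilon\ln n+\log_d\min\{1/\epsilon,\ln n\}+O(1).
\]
\end{enumerate}

\paragraph{Main Techniques and Proof Idea.}
Formula~\eqref{eq:q} describes how a bin becomes overloaded. It first climbs $\ell$ levels above the average, which has probability about $e^{-d^\ell}$. It then avoids deletions while the average falls. The difficulty is to show that no other history is substantially more likely.

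A layered induction with fixed thresholds, as in~\cite{ABKU99,BFKN25}, cannot follow a falling average. We therefore use thresholds that change with time and are built from the tail of the reference bin. Deletions act linearly on the expected level counts, so they are accounted for exactly by running the reference bin backwards in time. Insertions add a term of degree $d$. The key estimate, Lemma~\ref{lem:occupation}, bounds the sum of these terms over the whole time window without losing a factor that depends on its length. For the lower bound, we embed many copies of the reference bin into the process. For arbitrary paths, we show that exchanging adjacent steps so as to raise the load path can only make the system less balanced.

\subsection{Related Work.}

\paragraph{Processes with Deletions.}
The work closest to ours is~\cite{BFKN25}. Earlier results treat $O(n)$ balls~\cite{ABKU99,CFM98}, lose a term proportional to the average load~\cite{V03}, or bound the recovery time when insertions and deletions alternate~\cite{C00}. For adversarial deletions, \cite{BK22} gives a different strategy with overload $O(\log m)$, where $m$ bounds the number of balls. Recent work also considers models in which balls can be relocated~\cite{BKSS26} or entire bins are deleted~\cite{KSS26}.

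\paragraph{Queuing Systems.}
Luczak and McDiarmid locate the equilibrium maximum load at a fixed arrival rate, both for independently expiring balls~\cite{LM05} and in the supermarket model~\cite{LM06}. Arrival rates tending to the service rate are studied in~\cite{BL12,EG16}. Our load path need not have an equilibrium.

\paragraph{Techniques.}
Layered induction and the majorization coupling go back to~\cite{ABKU99}, and the two deletion rules are compared by majorization in~\cite{BFKN25}. The potential function is that of~\cite{PTW15}. It supplies the base case of a layered induction in~\cite{TW14} and, with deletions, in~\cite{BFKN25}. High probability bounds like our Theorem~\ref{thm:bulk} appear in~\cite{LS22,BFKN25}. We need a version for fixed load paths, which we prove by combining $\ell_1$-contraction with bounded differences, as in~\cite{LM05,LM06}. The reference bin is an instance of Lindley's recursion~\cite{L52}.

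\section{Bulk Estimates via Majorization \& Potential Functions.}\label{sec:bulk}

Throughout, $a\ge1$ is an arbitrary constant that controls error probabilities. Other constants may depend on $a$, $d$ and $\rho$, but never on $t$ or on the path. We assume that $n$ is large in terms of these constants.

It is convenient to work with the \emph{free process} $y(s)$. It uses \Greedy{d} for insertions, but deletes from a uniformly random bin among all $n$, so loads may become negative. It can start at any time from any integer vector, and its load path may be negative.

\begin{definition}\label{def:window}
Start the free process from a fixed vector $y(t_0)$. The window $[t_0,t]$ is \emph{admissible} if \eqref{eq:reg} holds for all $r\le s$ in $[t_0,t]$ and
\[
K_0\,n\bigl(\ln n+\adisc(y(t_0))\bigr)\le t-t_0\le n\ln^2n .
\]
Here $K_0=K_0(a,d,\rho)$ is a sufficiently large constant. We write $t_1=\lceil(t_0+t)/2\rceil$.
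\end{definition}

\begin{theorem}\label{thm:bulk}
There are constants $\theta\in(0,\rho/16]$ and $C_0$, independent of $K_0$, such that the following holds in every admissible window. With probability at least $1-n^{-a-2}$, all $s\in[t_1,t]$ satisfy
\begin{equation}\label{eq:tame}
\sum_{i=1}^n e^{\theta|y_i(s)-\mu(s)|}\le C_0n .
\end{equation}
\end{theorem}

We call a load vector that satisfies \eqref{eq:tame} \emph{tame}.

\paragraph{Probabilistic Tools.}
We use three standard facts.
\begin{itemize}
\item \emph{Bounded differences}~\cite{M89}. Suppose that a function of $w$ independent variables changes by at most $c$ when one variable is changed. Then it exceeds its mean by $z>0$ or more with probability at most $e^{-2z^2/(wc^2)}$.
\item \emph{Freedman's inequality}~\cite{F75}. Suppose that a martingale starts at $0$, has increments in $[-1,1]$, and has conditional variances summing to at most $v$. Then it reaches $z>0$ with probability at most $e^{-z^2/(2v+2z)}$.
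\item \emph{Negative association}~\cite{DR98}. Let $J_1,\dots,J_w$ be independent with values in a finite set. Suppose that for each value $j$ the event $E_j$ is a non-decreasing function of the indicators $\one\{J_s=j\}$, $s\le w$. Then $\PP[\bigcap_jE_j]\le\prod_j\PP[E_j]$.
\end{itemize}

\paragraph{Analysis.}
Let $y\oplus i$ and $y\ominus i$ be the sorted versions of $y+e_i$ and $y-e_i$. An insertion applies $\oplus I$ for a random \emph{rank} $I$ with $\PP[I\le i]=(i/n)^d$. A free deletion applies $\ominus I$ for a uniform rank $I$. In the \emph{rank coupling}, two processes use the same ranks. Sorting preserves the coordinatewise order and does not increase $\ell_1$-distances, so the same is true of the rank coupling.

We write $x\preceq y$ if $x$ and $y$ have the same total and, for every $k$, the $k$ largest entries of $x$ sum to at most the sum of those of $y$. This implies $x_{\max}\le y_{\max}$ and $\sum_i\varphi(x_i)\le\sum_i\varphi(y_i)$ for convex $\varphi$. In particular, $x$ is tame if $y$ is. The next lemma is proved in Appendix~\ref{app:major}.

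\begin{lemma}\label{lem:major}
\begin{enumerate}
\item The rank coupling of two free processes with the same load path preserves $\preceq$.
\item The actual process $x$ and a free process $y$ with the same load path can be coupled so that $x\preceq y$ is preserved.
\item Let $m\le m'$ be load paths without idle steps on a common interval that agree at both of its ends. Free processes $y,y'$ that follow $m,m'$ from the same initial vector can be coupled so that their final vectors satisfy $y\preceq y'$.
\end{enumerate}
\end{lemma}

Every vector with total $0$ majorizes $x(0)=0$. When we compare $x$ with $y$, we may therefore \emph{pad} the path: we start $y$ at a negative time from a vector with equal entries, and let it follow any path that arrives at $m(0)=0$.

The potential of the free process is $\Gamma_\alpha(s)=\frac1n\sum_i\cosh\bigl(\alpha(y_i(s)-\mu(s))\bigr)$. It satisfies
\begin{equation}\label{eq:gamma}
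e^{\alpha\adisc(y(s))}/(2n)\le\Gamma_\alpha(s)\le e^{\alpha\adisc(y(s))}.
\end{equation}
Appendix~\ref{app:drift} contains the proof of the following drift bounds.

\begin{lemma}\label{lem:drift}
Let $r\le s$ and $0<\alpha\le1/(8d)$.
\begin{enumerate}
\item For every path, $\E[\Gamma_\alpha(s)\mid y(r)]\le e^{\alpha^2D(r,s)}\bigl(e^{-\alpha A(r,s)/8}\,\Gamma_\alpha(r)+3\bigr)$.
\item If $\alpha=\rho/(8d)$ and \eqref{eq:reg} holds for all pairs $(u,s)$ with $r\le u\le s$, then
$\E[\Gamma_\alpha(s)\mid y(r)]\le2e^{-\alpha A(r,s)/16}\,\Gamma_\alpha(r)+5$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}]
Put $\alpha=\rho/(8d)$, $\theta=\alpha/(6(a+5))$ and $h^*=(a+5)\ln(n)/\alpha$. Fix $s\in[t_1,t]$. For $K_0\ge32/\rho$ we have $A(t_0,s)\ge16\adisc(y(t_0))$, so Lemma~\ref{lem:drift}(b) gives $\E[\Gamma_\alpha(s)]\le7$. Let $B_h$ count the bins with $|y_i(s)-\mu(s)|\ge h$. Then $\E[B_h]\le14ne^{-\alpha h}$. In particular, $B_{h^*}=0$ except with probability $14n^{-a-4}$.

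The vector $y(s)$ is a function of at most $n\ln^2n$ independent ranks. Changing one rank moves $y(s)$ by at most $2$ in $\ell_1$, and hence changes $B_h$ by at most $2$. By bounded differences, except with probability $n^{-\omega(1)}$, all integers $0\le h\le h^*$ satisfy
\[
B_h\le14ne^{-\alpha h}+n^{2/3}\le15ne^{-2\theta h}.
\]
On these events the sum in \eqref{eq:tame} is at most $\sum_{h\ge0}e^{\theta(h+1)}B_h\le15ne^\theta/(1-e^{-\theta})$. A union bound over $s$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:window}
Let the path be $\rho$-regular at $t$. Pad it with $n\lceil\ln^2n\rceil$ insertions and put $t_0=t-\lfloor n\ln^2n\rfloor$. With probability at least $1-n^{-a-2}$, the vector $y(t_0)$ makes $[t_0,t]$ admissible. With probability at least $1-2n^{-a-2}$, the vector $x(s)$ is tame for all $s\in[\max\{0,t_1\},t]$.
\end{corollary}
\begin{proof}
The padded path satisfies \eqref{eq:reg} for all $r\le s$ with $s\in[t_0,t]$. Thus $\E[\Gamma_\alpha(t_0)]\le7$ for $\alpha=\rho/(8d)$, by Lemma~\ref{lem:drift}(b). By \eqref{eq:gamma} and Markov's inequality, $\adisc(y(t_0))\le(a+4)\ln(n)/\alpha$ except with probability $14n^{-a-3}$. This proves the first claim. The second follows from Theorem~\ref{thm:bulk} and Lemma~\ref{lem:major}(b).
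\end{proof}

\section{Tracking the Upper Tail with Moving Thresholds.}\label{sec:upper}

This section bounds the maximum load of the free process in terms of the reference bin. The upper bounds in the later sections all rest on this result.

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, in every admissible window $[t_0,t]$ and for every $k\in\Z$,
\[
\PP[y_{\max}(t)\ge k+C]\le n\,q_0(k)+n^{-a-1}.
\]
Here $q_0$ is defined as in \eqref{eq:q}, with $Z$ replaced by $Z_0=\max_{t_0\le s\le t}(f(s)-N(s,t))$.
\end{theorem}

\paragraph{The Reference Bin.}
Put $X(r,s)=f(r)-f(s)-N(r,s)$. On a regular path this quantity has a negative drift as $r$ decreases.

\begin{lemma}\label{lem:walk}
Fix $r_0\le s$ such that \eqref{eq:reg} holds for all pairs $(r,s)$ with $r\in[r_0,s]$. For such $r$ and for $0<\lambda\le\rho$, $h\in\mathbb R$ and $u\ge0$,
\[
\E\bigl[e^{\lambda X(r,s)}\bigr]\le e^{\lambda(2-\rho(s-r)/(2n))},\qquad
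\PP\bigl[\exists r\in[r_0,s-un]:X(r,s)\ge h\bigr]\le e^{\lambda(2-h-\rho u/2)} .
\]
\end{lemma}
\begin{proof}
As $r$ decreases from $s$, the sequence $M_r=\exp\bigl(-\lambda N(r,s)+(1-e^{-\lambda})D(r,s)\bigr)$ is a non-negative supermartingale with $M_s=1$. We have $f(r)-f(s)\le D(r,s)-A(r,s)+1$ and $\lambda-1+e^{-\lambda}\le\lambda^2/2$. With \eqref{eq:reg} and $D(r,s)\le(s-r)/n$, this gives
$e^{\lambda X(r,s)}\le M_r\,e^{\lambda(2-\rho(s-r)/(2n))}$.
The claims follow by taking expectations and by the maximal inequality, respectively.
\end{proof}

We restart the reference bin at time $t_1$ with a geometric surplus. Let $H\in\N_0$ be independent of the $\xi_s$, with $\PP[H\ge j]=e^{-\theta j}$. For $s\in[t_1,t]$ put
\[
Z^*(s)=f(s)+\max\Bigl\{H+X(t_1,s),\ \max_{t_1\le r\le s}X(r,s)\Bigr\},\qquad p_k(s)=\PP[Z^*(s)\ge k].
\]
Then $p_k(s)=1$ for $k\le f(s)$. For integers $j$ we have $\PP[H+X(t_1,s)\ge j]\le e^{-\theta j}\E[e^{\theta X(t_1,s)}]$. Lemma~\ref{lem:walk} with $\lambda=\theta$ therefore yields, for all $k$,
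\begin{equation}\label{eq:ptail}
p_k(s)\le3e^{-\theta(k-f(s))}\qquad\text{and}\qquad p_k(t)\le\PP[Z_0\ge k]+n^{-a-3}.
\end{equation}
The second bound uses that $Z^*(t)>Z_0$ forces $H+X(t_1,t)\ge1$, and that $K_0$ is large.

Call $\sigma\in[t_1,s]\cup\{-\infty\}$ a \emph{backward stopping time} if $\{\sigma=r\}$ is determined by $\xi_{r+1},\dots,\xi_s$. The variable $Z^*(r)$ is independent of these, and $Z^*(s)\ge Z^*(r)-N(r,s)$. Summing over the values of $\sigma$ gives
\begin{equation}\label{eq:stop}
\E\bigl[p_{k+N(\sigma,s)}(\sigma)\,\one\{\sigma\ge t_1\}\bigr]\le p_k(s).
\end{equation}
Applying \eqref{eq:stop} to each time separately would prove the next lemma with an extra factor $(s-t_1+1)/n$. The exponent $d\ge2$ allows us to remove this factor.

\begin{lemma}\label{lem:occupation}
There is a constant $C_1\ge1$ such that, for all $s\in[t_1,t]$, $k\in\Z$ and integers $\ell\ge1$, the walk $W_r=k+N(r,s)$ satisfies
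\[
\frac1n\sum_{r=t_1}^{s}\E\bigl[p_{W_r-\ell}(r)^d\,\one\{W_r>f(r)\}\bigr]\le C_1\,\ell\,p_{k-\ell}(s).
\]
\end{lemma}
\begin{proof}
For $z\in(0,1]$, call a time $r\in[t_1,s]$ \emph{$z$-close} if $W_r>f(r)$ and $p_{W_r-\ell}(r)\ge z$. The largest $z$-close time $\sigma$ is a backward stopping time. By \eqref{eq:stop}, it exists with probability at most $p_{k-\ell}(s)/z$.

By \eqref{eq:ptail}, every $z$-close time $r$ has $W_r-f(r)\le h$, where $h=\ell+\theta^{-1}\ln(3/z)$. Hence
\[
X(r,\sigma)=\bigl(W_\sigma-f(\sigma)\bigr)-\bigl(W_r-f(r)\bigr)\ge-h .
\]
Conditioning on $\sigma$ does not affect the variables $\xi_u$ with $u\le\sigma$. By Lemma~\ref{lem:walk}, the expected number of $z$-close times given $\sigma$ is thus at most
\[
\sum_{i\ge0}\min\bigl\{1,e^{\rho(2+h-\rho i/(2n))}\bigr\}=O(nh).
\]
Since $p^d=\int_0^1d\,z^{d-1}\one\{p\ge z\}\,\mathrm dz$ for $p\in[0,1]$, the left-hand side of the claim is at most
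\[
O\bigl(p_{k-\ell}(s)\bigr)\int_0^1z^{d-2}\bigl(\ell+\theta^{-1}\ln(3/z)\bigr)\,\mathrm dz=O\bigl(\ell\,p_{k-\ell}(s)\bigr).\qedhere
\]
\end{proof}

\paragraph{The Thresholds.}
Define
\[
c_\ell=\frac{4^{-\ell}e^{-d^\ell}}{32C_1},\qquad b_k(s)=\sum_{\ell\ge0}c_\ell\,p_{k-\ell}(s).
\]
Jensen's inequality with weights $2^{-\ell-1}$ gives $b_{j-1}(r)^d\le\sum_{\ell\ge0}2^{(\ell+1)(d-1)}c_\ell^d\,p_{j-\ell-1}(r)^d$. Moreover,
\[
4C_1(\ell+1)\,2^{(\ell+1)(d-1)}\,c_\ell^d/c_{\ell+1}=(\ell+1)\,2^{-\ell(d-1)}(16C_1)^{2-d}\le1 .
\]
Lemma~\ref{lem:occupation} now implies
\begin{equation}\label{eq:source}
\sum_{r=t_1}^s\E\bigl[b_{W_r-1}(r)^d\,\one\{W_r>f(r)\}\bigr]\le\frac n4\sum_{\ell\ge1}c_\ell\,p_{k-\ell}(s).
\end{equation}
From here on, $\nu_k(y)$ denotes the number of entries of $y$ that are at least $k$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: Skipping rare insertions.}
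Let $R=\ln^4n$. Let $\tilde y$ start from $y(t_0)$ and use the same ranks as $y$, but skip every insertion of rank at most $R$. Then $\tilde y\le y$ coordinatewise, and the totals differ by the number of skipped insertions. This number therefore bounds $y_{\max}(t)-\tilde y_{\max}(t)$. The probability of $j$ or more skips is at most $(n\ln^2n\cdot(R/n)^2)^j$, which is below $n^{-a-2}$ for $j=\lceil a\rceil+3$. It remains to bound $\tilde y_{\max}(t)$.

Put $\delta=c_0/4$ and choose an integer constant $\gamma\ge1$ with $C_0e^{-\theta(\gamma-1)}\le\delta$. Let $V_k(s)=\nu_{k+\gamma}(\tilde y(s))$. If $y(s)$ is tame, then
\begin{equation}\label{eq:base}
V_k(s)\le\delta n\,e^{-\theta(k-f(s))}\qquad\text{for all }k\ge f(s).
\end{equation}
Call a time $s\in[t_1,t]$ \emph{valid} if $y(s)$ is tame and $V_k(s)\le\max\{R,nb_k(s)\}$ for all $k\ge f(s)$. By \eqref{eq:base}, tameness alone implies this inequality when $s=t_1$, when $k=f(s)$, and when $k>f(s)+\theta^{-1}\ln n$. Let $T$ be the first invalid time, with $T=\infty$ if there is none.

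\emph{Step 2: A weighted count and its drift.}
Fix $s\in(t_1,t]$ and $k>f(s)$. Let $W_r=k+N(r,s)$. Let $\tau$ be the largest $r\in[t_1,s]$ with $W_r\le f(r)$, or $-\infty$ if there is none. The integer $W_r-f(r)$ falls by at most one when $r$ decreases by one, so $W_\tau=f(\tau)$ whenever $\tau$ is finite. Define
\[
w_j(r)=\PP[W_r=j,\ \tau<r],\qquad U(r)=\sum_jw_j(r)V_j(r).
\]
The weights are deterministic and vanish for $j\le f(r)$. Also, $U(s)=V_k(s)$. Let $\cF_r$ be generated by the ranks up to time $r$, and put $\Delta_r=\E[U(r+1)-U(r)\mid\cF_r]$. Idle steps do not change $U$.

If step $r+1$ is a deletion, then
\[
\E[V_j(r+1)\mid\cF_r]=(1-1/n)\,V_j(r)+V_{j+1}(r)/n .
\]
These coefficients are the transition probabilities from $W_{r+1}$ to $W_r$. Consequently $\E[U(r+1)\mid\cF_r]=\sum_j\PP[W_r=j,\tau\le r]\,V_j(r)$, that is,
\[
\Delta_r=\PP[\tau=r]\,V_{f(r)}(r).
\]
At a valid time $r$, this is at most $\delta n\,\PP[\tau=r]$.

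If step $r+1$ is an insertion, then $W_r=W_{r+1}$ and $f(r)\le f(r+1)$, so $w_j(r)=w_j(r+1)$. The count $V_j$ can increase only if the rank satisfies $R<I\le V_{j-1}(r)$. For valid $r$ and $j>f(r)$, this has probability at most $b_{j-1}(r)^d$. Hence
\[
0\le\Delta_r\le\E\bigl[b_{W_r-1}(r)^d\,\one\{W_r>f(r)\}\bigr].
\]

Suppose that $T>t_1$. By \eqref{eq:base}, $U(t_1)\le\delta n\,\E[p_{W_{t_1}}(t_1)\one\{\tau=-\infty\}]$. Note that $p_{W_\tau}(\tau)=1$ for finite $\tau$. So \eqref{eq:stop} with $\sigma=\max\{\tau,t_1\}$ shows that $U(t_1)$ and the deletion terms at valid times sum to at most $\delta n\,p_k(s)$. Adding \eqref{eq:source} for the insertion terms, we obtain
\begin{equation}\label{eq:comp}
U(t_1)+\sum_{t_1\le r<\min\{s,T\}}\Delta_r\le\frac n4\,b_k(s)\qquad\text{on the event }\{T>t_1\}.
\end{equation}

\emph{Step 3: All times are valid.}
Put $B=\max\{R,nb_k(s)\}$ and consider the martingale sum
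\[
M=\sum_{t_1\le r<\min\{s,T\}}\bigl(U(r+1)-U(r)-\Delta_r\bigr).
\]
A step changes at most one $V_j$. It does so by one, in a direction known in advance. The increments of $M$ thus lie in $[-1,1]$. Their conditional variance is at most $\Delta_r$ in an insertion step. In a deletion step it is at most
\[
\frac1n\sum_jw_j(r+1)V_j(r)\le\frac Rn+2\,\E[b_{W_r}(r)]\le\frac{3B}n .
\]
Here the first inequality uses that $r$ is valid, that only indices $j\ge f(r+1)+1\ge f(r)$ contribute, and that $w_j(r+1)\le2\PP[W_r=j]$. The second is \eqref{eq:stop} with $\sigma=r$. The variances therefore sum to at most $4B\ln^2n$. Since $B\ge\ln^4n$, Freedman's inequality gives $\PP[M\ge B/2]=n^{-\omega(1)}$.

If $T=s$ and $y(s)$ is tame, then $V_k(s)>B$ for one of $O(\ln n)$ values $k>f(s)$. By \eqref{eq:comp}, the corresponding $M$ is at least $B/2$. A union bound over $s$ and $k$, together with Theorem~\ref{thm:bulk}, yields $\PP[T\le t]\le2n^{-a-2}$.

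\emph{Step 4: The top level.}
For $k\le f(t)$ the theorem is trivial, because $q_0(k)=1/e$. For $k>f(t)$ take $s=t$. By optional stopping, \eqref{eq:comp} and \eqref{eq:ptail},
\[
\PP[V_k(t)\ge1,\ T>t]\le\E\bigl[U(\min\{t,T\})\,\one\{T>t_1\}\bigr]\le n\,b_k(t)\le n\,q_0(k)+n^{-a-2}.
\]
The theorem follows with $C=\gamma+\lceil a\rceil+3$.
\end{proof}

\section{Matching Lower Bound \& Maximum Load Characterization.}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
For all $d\ge2$, $a\ge1$ and $\rho\in(0,1]$ there are constants $C,K$ with the following property. Let the load path be $\rho$-regular at $t$, and define $q$ and $\kappa$ by \eqref{eq:q}.
\begin{enumerate}
\item For every $k\in\Z$, we have $\PP[x_{\max}(t)\ge k+C]\le n\,q(k)+n^{-a}$.
\item If the path is $K$-heavy at $t$, then $\PP[x_{\max}(t)<k-C]\le e^{-nq(k)}+n^{-a}$ for every $k\in\Z$.
\item If the path is $K$-heavy at $t$, then for every $j\in\N_0$,
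\[
\PP\bigl[\,|x_{\max}(t)-\kappa|\ge C+j\,\bigr]\le e^{-\rho j}+n^{-a}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Analysis Overview.}
Part (a) follows from the previous section. For (b), we show that at all recent times at least $2ne^{-d^\ell}$ bins lie $\ell-O(1)$ or more above the average. We place tokens on such bins, and move a token whenever its bin drops below this level. Each token then behaves like a reference bin raised by $\ell-O(1)$. Part (c) holds because $q$ decays at least geometrically.

\paragraph{Analysis.}
The supply of high bins comes from the following variant of the lower bound argument in~\cite{ABKU99}.

\begin{lemma}\label{lem:climb}
For every constant $\lambda\ge1$ there is a constant $C_2$ with the following property. Fix $g\in\Z$ and an interval $[s',s]$ of at most $\lambda n$ steps, at least $n$ of which are insertions. Consider the actual or the free process. Let $E$ be the event that, throughout the interval, $\nu_g\ge0.9n$ and each deletion hits each bin with conditional probability at most $2/n$. Except with probability $n^{-\omega(1)}$, the event $E$ implies that at time $s$
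\[
\nu_{g+i}\ge n\,e^{-C_2d^i}\qquad\text{for all }i\in\N_0\text{ with }C_2d^i\le\tfrac14\ln n .
\]
\end{lemma}
\begin{proof}
Write $\nu_k(r)$ for the count at time $r$, and $\varepsilon_k(r)$ for its deviation from its conditional expectation given the past. Put $\zeta=1-2/n$. An insertion increases $\nu_k$ with probability $(\nu_{k-1}/n)^d-(\nu_k/n)^d\ge(\nu_{k-1}/n)^d-\nu_k/n$. On $E$ we therefore have
\begin{equation}\label{eq:climb}
\nu_k(r)\ge\zeta\,\nu_k(r-1)+\one\{r\text{ is an insertion}\}\bigl(\nu_{k-1}(r-1)/n\bigr)^d+\varepsilon_k(r).
\end{equation}
By Freedman's inequality, except with probability $n^{-\omega(1)}$, we have $\sum_{s'<u\le r}\zeta^{r-u}\varepsilon_k(u)\ge-n^{2/3}$ for all $r\in[s',s]$ and all $k\in[g,g+\ln n]$. Assume this and $E$.

Let $\phi_0=0.9$ and $\phi_i=e^{-3\lambda}2^{-i-2}\phi_{i-1}^d$. The sequence $d^{-i}\ln(1/\phi_i)$ has summable increments, so it is bounded by a constant $C_2\ge1$. Let $s_i\ge s'$ be the first time such that $(s',s_i]$ contains at least $(1-2^{-i})n$ insertions. We claim that $\nu_{g+i}(r)\ge\phi_in$ for all $r\in[s_i,s]$ and all $i$ in the stated range.

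For $i=0$ this is part of $E$. For $i\ge1$, the interval $(s_{i-1},s_i]$ contains at least $2^{-i-1}n$ insertions. Unrolling \eqref{eq:climb}, and using $\zeta^{\lambda n}\ge e^{-3\lambda}$ and the claim for $i-1$, we get
\[
\nu_{g+i}(r)\ge e^{-3\lambda}2^{-i-1}n\,\phi_{i-1}^d-n^{2/3}=2\phi_in-n^{2/3}\ge\phi_in .
\]
The last step holds because $\phi_in\ge n^{3/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Condition on $y(t_0)$ in Corollary~\ref{cor:window}, and apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:major}(b). A padded time $s<0$ has $f(s)-N(s,t)\le f(0)-N(0,t)$. Hence $Z_0\le Z$ and $q_0\le q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\ell$ attain the maximum in $q(k)$. The claim is trivial if $nq(k)<n^{-a}$, so assume $d^\ell\le(a+1)\ln n$. Put
\[
h=\lceil2ne^{-d^\ell}\rceil,\qquad\eta=(\ln n)^{-3/2},\qquad t_2=t-\lfloor\tfrac12Kn\ln n\rfloor .
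\]
Let $Z'=\max_{t_2\le s\le t}(f(s)-N(s,t))$. For large $K$, Lemma~\ref{lem:walk} gives
\begin{equation}\label{eq:recent}
\PP[Z\ne Z']\le n^{-a-2}.
\end{equation}

\emph{Supply of high bins.}
For an integer constant $C$, call a time $s$ \emph{rich} if $\nu_{f(s)+\ell-C}(x(s))\ge h$ and a deletion from $x(s)$ hits each bin with probability at most $(1+\eta)/n$. We claim that, for suitable $C$, all $s\in[t_2,t]$ are rich except with probability $3n^{-a-2}$.

By Corollary~\ref{cor:window} we may assume that $x$ is tame throughout $[t-Kn\ln n,t]$. At these times at most $C_0ne^{-\theta\mu(s)}$ bins are empty, and all loads are at most $\mu(s)+O(\ln n)$. The path is $K$-heavy, so for $K\ge2/\theta$ the bound on the deletion probabilities follows under either rule.

Next, the interval $[s-\lceil2n/\rho\rceil,s]$ contains at least $n$ insertions. By tameness, at least $0.9n$ bins have load at least $g=f(s)-C_3$ at each of its times, where $C_3$ is an integer constant. So Lemma~\ref{lem:climb} applies with $\lambda=3/\rho$. Choose an integer $\ell_0\ge0$ with $C_2d^{-\ell_0}\le1/(4a+4)$, and set $C=C_3+\ell_0$. If $\ell\le\ell_0$, it suffices to note that $0.9n\ge h$. If $\ell>\ell_0$, the lemma with $i=\ell-\ell_0$ provides at least $ne^{-d^\ell/4}\ge2ne^{-d^\ell}$ bins of the required load. A union bound over $s$ proves the claim.

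\emph{Tokens.}
Give the bins fixed labels. At time $t_2$, place tokens $1,\dots,h$ on distinct bins of load at least $f(t_2)+\ell-C$. After each step $s$, move every token whose bin has load below $f(s)+\ell-C$ to a token-free bin with at least this load. This is possible as long as all times are rich.

In each deletion step $s$ we generate a mark $J_s\in\{0,\dots,h\}$. Let $\pi_j$ be the conditional probability that the bin of token $j$ is hit. If that bin is hit, set $J_s=j$. If no bin with a token is hit, choose $J_s=j\ge1$ with probability $((1+\eta)/n-\pi_j)/(1-\sum_i\pi_i)$, and $J_s=0$ otherwise. This is well defined because $h(1+\eta)<n$. Given the past, each mark $j\ge1$ has probability exactly $(1+\eta)/n$. From the first time that is not rich onwards, we draw marks from this distribution using fresh randomness. The marks are thus independent.

Let $Z^{(j)}(t_2)=f(t_2)$ and $Z^{(j)}(s)=\max\{Z^{(j)}(s-1)-\one\{J_s=j\},f(s)\}$, where $J_s=0$ outside deletion steps. If all times are rich, induction on $s$ shows that the bin of token $j$ has load at least $Z^{(j)}(s)+\ell-C$.

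A $\mathrm{Bernoulli}((1+\eta)/n)$ variable is the maximum of independent $\mathrm{Bernoulli}(1/n)$ and $\mathrm{Bernoulli}(\eta/(n-1))$ variables. Those of the second kind all vanish on $(t_2,t]$ with probability $1-O(\eta\ln n)\ge1/2$. Hence $\PP[Z^{(j)}(t)\ge k-\ell]\ge\frac12\PP[Z'\ge k-\ell]$. By negative association and \eqref{eq:recent},
\[
\PP\bigl[\forall j:Z^{(j)}(t)<k-\ell\bigr]\le\exp\Bigl(-\frac h2\,\PP[Z'\ge k-\ell]\Bigr)\le\exp\bigl(-nq(k)+n^{-a-1}\bigr).
\]
Adding the probability that some time is not rich completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $k\ge f(t)$ and $j\in\N_0$. On $\{Z\ge k\}$, let $\sigma$ be the largest $s\le t$ with $f(s)-N(s,t)\ge k$. Equality holds at $\sigma$, so $Z\ge k+j$ requires $X(r,\sigma)\ge j$ for some $r\le\sigma$. By Lemma~\ref{lem:walk}, the event $\{Z\ge k,\ \sigma<t-n^2\}$ has probability at most $\varepsilon=e^{2-\rho^2n/2}$. For the other values of $\sigma$ we apply the same lemma conditionally on $\sigma$. This gives
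\[
\PP[Z\ge k+j]\le e^{2-\rho j}\,\PP[Z\ge k]+\varepsilon .
\]
We deduce that
\begin{equation}\label{eq:decay}
q(k+j)\le e^{2-\rho j}q(k)+\varepsilon .
\end{equation}
Indeed, let $\ell$ attain the maximum in $q(k+j)$. If $\ell\ge j$, compare with the term $\ell-j$ in $q(k)$ and use $d^\ell-d^{\ell-j}\ge j$. If $\ell<j$, use the preceding display with $j-\ell$ in place of $j$, together with $d^\ell\ge1+\ell$ and $q(k)\ge\PP[Z\ge k]/e$.

Note that $\kappa\ge f(t)$. By \eqref{eq:decay}, $nq(\kappa+1+j)\le e^{2-\rho j}+n\varepsilon$, so (a) bounds the upper tail. If $\kappa-j\ge f(t)$, then \eqref{eq:decay} gives $nq(\kappa-j)\ge e^{\rho j-3}$. Hence $e^{-nq(\kappa-j)}\le e^{3-\rho j}$, and (b) bounds the lower tail. If $\kappa-j<f(t)$, then $x_{\max}(t)\ge\kappa-j$ always holds. Using (a) and (b) with $a+1$ in place of $a$ and enlarging $C$ proves the claim.
\end{proof}

\section{Overload \& Discrepancy for Arbitrary Load Paths.}\label{sec:all}

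We now drop regularity, so the path may contain arbitrarily long runs of deletions. Put $L(D)=\ln n+\ln\ln(e+D)$. If $t\le e^n$, then $L(D(s,t))\le2\ln n$ for all $s\in[0,t]$.

\begin{theorem}\label{thm:all}
For all $d\ge2$ and $a\ge1$ there are constants $C,K$ such that the following holds for every load path and every $t$. We abbreviate $A_s=A(s,t)$ and $D_s=D(s,t)$.
\begin{enumerate}
\item With probability at least $1-n^{-a}$,
\[
\disc(t)\le\log_d\ln n+C+\max_{0\le s\le t}\Bigl(\min\bigl\{D_s,K\sqrt{D_sL(D_s)}\bigr\}-A_s\Bigr),
\]
and in particular $\ovld(t)\le\log_d\ln n+C$.
\item Assume the bin rule, and fix $0\le s_0\le s\le t$ with $A(s_0,s)\ge1$. With probability at least $1-n^{-a}$, either some bin is empty at some time in $[s_0,t]$, or
\[
\disc(t)\ge\log_d\ln n-C+\min\bigl\{D_s,\tfrac15\sqrt{D_s\ln n}\bigr\}-A_s .
\]
\end{enumerate}
\end{theorem}

\paragraph{Analysis Overview.}
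For (a), we raise the last part of the path until it ends with a long stretch of alternating steps. This stretch is regular. To apply Theorem~\ref{thm:upper} to it, we only need a logarithmic bound on the absolute discrepancy at its start. We get one by adapting the parameter of the potential to each time scale.

\begin{lemma}\label{lem:coarse}
There is a constant $K_1=K_1(a,d)\ge1$ with the following property. Start the free process from a vector with equal entries and let it follow any path up to time $t$. With probability at least $1-n^{-a-1}$,
\[
\adisc(y(t))\le K_1\ln n+\max_{s\le t}\bigl(K_1\sqrt{D_sL(D_s)}-A_s/8\bigr).
\]
\end{lemma}
\begin{proof}
Shift time so that the process starts at $0$. Let $r\le s$, $u>0$ and $0<\alpha\le1/(8d)$. By Lemma~\ref{lem:drift}(a), \eqref{eq:gamma} and Markov's inequality, except with probability $8ne^{-u}$,
\begin{equation}\label{eq:block}
\adisc(y(s))\le\bigl(\adisc(y(r))-A(r,s)/8\bigr)^++\alpha D(r,s)+u/\alpha .
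\end{equation}
For $j\ge1$ put $G_j=4^j\lceil\ln n\rceil$ and $u_j=(a+3)\ln n+2\ln j$. Let $r_0=t$, and let $r_j$ be the smallest $r\ge0$ with $D_r\le G_j$. We stop at the first $J\ge1$ with $r_J=0$.

Apply \eqref{eq:block} to each block $(r_j,r_{j-1}]$, with $u=u_j$ and $\alpha=\min\{1/(8d),\sqrt{u_j/G_j}\}$. The failure probabilities sum to at most $n^{-a-1}$. Since $u_j=O(G_j)$, the last two terms of \eqref{eq:block} sum to at most some $\eta_j=O(\sqrt{G_ju_j})$. Unrolling from $\adisc(y(0))=0$ gives
\[
\adisc(y(t))\le\max_{1\le j\le J}\bigl(\eta_1+\dots+\eta_j-A_{r_{j-1}}/8\bigr),
\]
where $\eta_1+\dots+\eta_j=O(\sqrt{G_ju_j})$. The term for $j=1$ is $O(\ln n)$. For $j\ge2$ we have $r_{j-1}>0$. Therefore $D_{r_{j-1}}=G_j/4$ and $u_j=O(L(D_{r_{j-1}}))$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
Let $\Lambda\ge0$ be the maximum in the statement. The overload bound follows from the discrepancy bound, since $\Lambda\le\max_s(D_s-A_s)=\max_{s\le t}\mu(s)-\mu(t)$.

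Remove all idle steps and append $\lceil n\Lambda\rceil$ insertions. This cannot decrease the final maximum load, and it raises the final average by at most $\Lambda+1$. It is thus enough to prove $\disc(t)\le\log_d\ln n+O(1)$ for paths that satisfy
\begin{equation}\label{eq:hyp}
A_s\ge\min\bigl\{D_s,K\sqrt{D_sL(D_s)}\bigr\}\qquad\text{for all }s.
\end{equation}
We pass to the free process. Put $G=\lfloor K^2\ln n\rfloor$. If the path has fewer than $nG$ deletions, pad it with (deletion, insertion) pairs until it has exactly $nG$. The new times have $\mu(s)\le0\le\mu(t)$, so \eqref{eq:hyp} still holds.

Choose $s_0$ with $D_{s_0}=G$. For $s\in[s_0,t]$ the minimum in \eqref{eq:hyp} equals $D_s$, so $m(s)\le m(t)$. Replace the steps in $(s_0,t]$ by $m(t)-m(s_0)$ insertions, ending at a time $t_0$, followed by $nG$ (insertion, deletion) pairs. The new path has the same length and endpoints as the old one, and it is nowhere lower. By Lemma~\ref{lem:major}(c), it suffices to bound the maximum load along the new path.

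Apply Lemma~\ref{lem:coarse} to the new path at time $t_0$, keeping the symbols $A_s,D_s$ for the old path. Times in $[s_0,t_0]$ contribute at most $0$ to the maximum. For $s<s_0$, the new path has $A(s,t_0)=A_s-G\ge0$ and $D(s,t_0)\le D_s$. There are two cases.
\begin{itemize}
\item If $D_s\le4K^2\ln n$, then $L(D_s)\le2\ln n$, and $s$ contributes at most $3KK_1\ln n$.
\item If $D_s>4K^2\ln n$, then $D_s\ge K^2L(D_s)$ for large $n$. Now \eqref{eq:hyp} gives $A_s\ge K\sqrt{D_sL(D_s)}\ge2G$, and so $A_s-G\ge\frac K2\sqrt{D_sL(D_s)}$. For $K\ge16K_1$, the time $s$ contributes at most $0$.
\end{itemize}
Hence $\adisc(y(t_0))\le4KK_1\ln n$, except with probability $n^{-a-1}$.

The window $[t_0,t]$ satisfies \eqref{eq:reg} with $\rho=1/2$, and its length $2nG$ lies between $K^2n\ln n$ and $n\ln^2n$. On the above event it is admissible, provided that $K^2\ge K_0(1+4KK_1)$. In this window $Z_0\le f(t)+1$. So $q_0(k)\le n^{-a-2}$ for $k=f(t)+1+\lceil\log_d((a+2)\ln n)\rceil$, and Theorem~\ref{thm:upper} completes the proof.
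\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
Remove the idle steps and start a free process from $x(s_0)$. It agrees with the actual process as long as no bin is empty, so it suffices to prove the inequality for the free process. Reorder the steps in $(s_0,s]$ so that all deletions come first. The last $n$ of these steps are then insertions. Replace the vector at time $s-n$ by one with the same total whose entries differ by at most one. By Lemma~\ref{lem:major}(a) and (c), these changes can only decrease the final maximum load stochastically.

Apply Lemma~\ref{lem:climb} to $[s-n,s]$ with $g=f(s)-1$. Except with probability $n^{-\omega(1)}$, at least $n^{3/4}$ bins have load at least $\mu(s)+\log_d\ln n-O(1)$ at time $s$. Each of them suffers a number $Y\sim\mathrm{Bin}(nD_s,1/n)$ of deletions in $(s,t]$. We claim that
\[
\PP\Bigl[Y\le D_s-\min\bigl\{D_s,\tfrac15\sqrt{D_s\ln n}\bigr\}\Bigr]\ge n^{-1/2}.
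\]
If $D_s\le\frac13\ln n$, the event $Y=0$ is likely enough. Otherwise we use the reverse Chernoff bound of~\cite{KY15}: a binomial variable $Y$ with success probability at most $1/2$ satisfies $\PP[Y\le(1-\varepsilon)\E Y]\ge e^{-9\varepsilon^2\E Y}$ whenever $0<\varepsilon\le1/2$ and $\varepsilon^2\E Y\ge3$. Taking $\varepsilon=\frac15\sqrt{\ln(n)/D_s}$ proves the claim.

By negative association, one of these bins suffers at most that many deletions, except with probability $\exp(-n^{1/4})$. The result follows from $\mu(t)=\mu(s)+A_s-D_s$.
\end{proof}

\section{Insertion Probability Sequences \& the Threshold at One Half.}\label{sec:beta}

We return to the model of~\cite{BFKN25}, in which step $s$ is an insertion with probability $\beta(s)$, independently of everything else. The load path is now random, and being $K$-heavy is an event. Theorem~\ref{thm:all}(a) applies to every such sequence by conditioning. Write
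\[
\mu^*(c)=\max\{\mu(s):\max\{0,t-cn\ln n\}\le s\le t\}.
\]

\begin{theorem}\label{thm:beta}
For all $d\ge2$, $a\ge1$ and $\beta_0\in(0,1]$ there are constants $C,K$ such that the following holds whenever $\beta(s)\in[\beta_0,1]$ for all $s\le t$.
\begin{enumerate}
\item With probability at least $1-n^{-a}$, we have $x_{\max}(t)\le\mu^*(K)+\log_d\ln n+C$ and, if the path is $K$-heavy at $t$, also $x_{\max}(t)\ge\mu^*(1/3)+\log_d\ln n-C$.

\item Let $c\ge0$, and suppose that $\sum_{r=s+1}^t(1-2\beta(r))\le cn$ for all $s\ge0$ in $[t-Kn\ln n,t]$. Then $\disc(t)\le\log_d\ln n+c+C$ with probability at least $1-n^{-a}$.

\item Suppose that $\beta(s)=1/2-\epsilon$ in the last $Kn\ln n$ steps, where $0<\epsilon\le1/2-\beta_0$ may depend on $n$. Let $\chi>0$ solve $(1-e^{-\chi})/\chi=4\epsilon/(1+2\epsilon)$. For $j\in\N_0$, the probability that the path is $K$-heavy at $t$ and
\[
\Bigl|\disc(t)-\frac{\ln n}{\chi}-\log_d\min\{\chi,\ln n\}\Bigr|\ge C+j
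\]
is at most $e^{-\beta_0j/2}+n^{-a}$.
\end{enumerate}
\end{theorem}

The condition in (b) holds if the last $n^4$ steps are $c$-good, even with margin zero, and it allows $\beta(s)=1$. This proves both conjectures of~\cite{BFKN25}. The condition also holds, with a constant $c$, if $\beta(s)\ge1/2-O(1/\ln n)$ in the last $Kn\ln n$ steps.

Part (c) shows that the order $1/\ln n$ is best possible on heavy paths. If $\epsilon\ln n\to\infty$, then $w=\ln(n)/\chi\to\infty$, and $\disc(t)-\log_d\ln n=w-\log_dw+O(1)$ tends to infinity in probability. For $\epsilon\to0$ we have $\chi\sim1/(4\epsilon)$, which gives the formula in the introduction. For constant $\epsilon$, the discrepancy is $\ln(n)/\chi+O(1)$. This sharpens the order $\Theta(\log n)$ found in~\cite{BFKN25}.\footnote{Appendix~E of~\cite{BFKN25} states its lower bound with the coefficient $1/2$ for every constant $\epsilon$. Over the interval used in that proof, the average falls by about $\frac{\epsilon}{1+2\epsilon}\ln n$. That argument therefore gives the coefficient $\epsilon/(1+2\epsilon)$, which is consistent with (c).}

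\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Put $\rho=\beta_0/2$. By bounded differences, an interval of $w$ steps violates \eqref{eq:reg} with probability at most $\exp(-\beta_0^2w/2-2\beta_0n)$. Summing over $w$ and over the at most $n^2+1$ right endpoints shows that the path is $\rho$-regular at $t$, except with probability $e^{-\Omega(n)}$. We condition on such a path and use Theorem~\ref{thm:main} with $a+1$ in place of $a$. Note that \eqref{eq:recent} needs only regularity and a large $K$.

(a) By \eqref{eq:recent}, $\PP[Z>\mu^*(K)]\le n^{-a-2}$. Hence $q(k)\le n^{-a-2}$ for $k=\lfloor\mu^*(K)\rfloor+\lceil\log_d((a+2)\ln n)\rceil$, which gives the upper bound. For the lower bound, let $s$ attain $\mu^*(1/3)$. Then $\PP[Z\ge f(s)]\ge\PP[N(s,t)=0]\ge n^{-2/5}$. With $\ell=\lfloor\log_d(\frac12\ln n)\rfloor$ we get $nq(f(s)+\ell)\ge n^{1/10}$, and Theorem~\ref{thm:main}(b) applies.

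(b) The difference $m(s)-m(t)$ is at most the number of attempted deletions minus the number of insertions in $(s,t]$. Before any conditioning, this quantity has mean at most $cn$. By bounded differences and a union bound, $\mu^*(K)\le\mu(t)+c+1$ except with probability $n^{-\omega(1)}$. Now apply (a).

(c) Put $v=4\epsilon/(1+2\epsilon)$. Then $v\le1-\beta_0$, and $(1-e^{-\chi})/\chi\ge1-\chi/2$ gives $\chi\ge2\beta_0$. Except with probability $n^{-\omega(1)}$, for all $s\in[t-Kn\ln n,t]$ the number of attempted deletions in $(s,t]$ is within $n^{2/3}$ of $(1/2+\epsilon)(t-s)$. Fix a regular, heavy path with this property. It has no idle steps in this window, so there
\[
\mu(s)-\mu(t)=2D(s,t)-(t-s)/n=v\,D(s,t)+o(1).
\]
By Theorem~\ref{thm:main}(c), it remains to compute $\kappa$.

List the variables $\xi_s$ of the deletion steps backwards from $t$, and extend the list to an infinite i.i.d.\ sequence $\xi_1',\xi_2',\dots$. Put $Q_i=vi/n-(\xi'_1+\dots+\xi'_i)$ and $Y=\sup_{i\ge0}Q_i$. In the window we have $|X(s,t)-Q_{nD(s,t)}|\le2$. The window contains at least $\frac13Kn\ln n$ deletions, and $\E[e^{\beta_0Q_i}]\le e^{-\beta_0^2i/(2n)}$. For large $K$, a union bound shows that no later index has $Q_i\ge0$, except with probability $n^{-2}$. Together with \eqref{eq:recent}, this gives
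\begin{equation}\label{eq:ZY}
\PP\bigl[\,|Z-f(t)-Y|>2\,\bigr]\le2n^{-2}.
\end{equation}

We estimate the tail of $Y$ by the classical Cram\'er--Lundberg argument. Let $\chi_n>0$ solve $\E[e^{\chi_nQ_1}]=1$. The walk $Q_i$ tends to $-\infty$, and its upward steps are smaller than one. Optional stopping of the martingale $e^{\chi_nQ_i}$ yields
\begin{equation}\label{eq:lundberg}
e^{-\chi_n(z+1)}\le\PP[Y\ge z]\le e^{-\chi_nz}\qquad\text{for }z\ge0 .
\end{equation}
The equation for $\chi_n$ implies $v\chi_n=(1-e^{-\chi_n})(1+O(1/n))$. For $g(z)=z/(1-e^{-z})$, this says $g(\chi_n)=g(\chi)(1+O(1/n))$. On the positive axis we have $g'\ge1/2$ and $g(z)\le1+z$. Since $\chi\ge2\beta_0$, it follows that $\chi_n=\chi(1+O(1/n))$.

For $d^\ell\le\ln n$, let $z_\ell$ be the largest integer with $\PP[Z\ge z_\ell]\ge e^{d^\ell}/n$. From \eqref{eq:ZY}, \eqref{eq:lundberg} and $z_\ell\ge f(t)$ we get $z_\ell=f(t)+(\ln n-d^\ell)/\chi+O(1)$. Therefore
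\[
\kappa=\max_{\ell:\,d^\ell\le\ln n}(\ell+z_\ell)=f(t)+\frac{\ln n}\chi+\max_{\ell:\,d^\ell\le\ln n}\Bigl(\ell-\frac{d^\ell}\chi\Bigr)+O(1).
\]
The last maximum is at most $\log_d\ln n$, and it is also at most $\log_d\chi+O(1)$. The choice $\ell=\max\{0,\lfloor\log_d\min\{\chi,\ln n\}\rfloor\}$ shows that it equals $\log_d\min\{\chi,\ln n\}+O(1)$.
\end{proof}

\begin{thebibliography}{BFKN25}
\small
\bibitem[ABKU99]{ABKU99} Y.~Azar, A.~Broder, A.~Karlin, E.~Upfal. Balanced allocations. \emph{SIAM J. Comput.} 29(1), 1999.
\bibitem[BCSV06]{BCSV06} P.~Berenbrink, A.~Czumaj, A.~Steger, B.~V\"ocking. Balanced allocations: The heavily loaded case. \emph{SIAM J. Comput.} 35(6), 2006.
\bibitem[BFKN25]{BFKN25} P.~Berenbrink, T.~Friedetzky, P.~Kling, L.~Nagel. Balls and bins and the infinite process with random deletions. arXiv:2510.14798, 2025.
\bibitem[BK22]{BK22} N.~Bansal, W.~Kuszmaul. Balanced allocations: The heavily loaded case with deletions. \emph{FOCS}, 2022.
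\bibitem[BKSS26]{BKSS26} M.~Bender, W.~Kuszmaul, E.~Shi, R.~Silver. History-independent load balancing. arXiv:2602.11953, 2026.
\bibitem[BL12]{BL12} G.~Brightwell, M.~Luczak. The supermarket model with arrival rate tending to one. arXiv:1201.5523, 2012.
\bibitem[CFM+98]{CFM98} R.~Cole, A.~Frieze, B.~Maggs, M.~Mitzenmacher, A.~Richa, R.~Sitaraman, E.~Upfal. On balls and bins with deletions. \emph{RANDOM}, 1998.
\bibitem[Czu00]{C00} A.~Czumaj. Recovery time of dynamic allocation processes. \emph{Theory Comput. Syst.} 33, 2000.
\bibitem[DR98]{DR98} D.~Dubhashi, D.~Ranjan. Balls and bins: A study in negative dependence. \emph{Random Struct. Algorithms} 13(2), 1998.
\bibitem[EG16]{EG16} P.~Eschenfeldt, D.~Gamarnik. Supermarket queueing system in the heavy traffic regime. Short queue dynamics. arXiv:1610.03522, 2016.
\bibitem[Fre75]{F75} D.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3(1), 1975.
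\bibitem[KSS26]{KSS26} H.~Kaplan, S.~Sapir, U.~Stemmer. Load balancing under adaptive bin deletions. arXiv:2607.06211, 2026.
\bibitem[KY15]{KY15} P.~Klein, N.~Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.} 44(4), 2015.
\bibitem[Lin52]{L52} D.~Lindley. The theory of queues with a single server. \emph{Proc. Cambridge Philos. Soc.} 48, 1952.
\bibitem[LM05]{LM05} M.~Luczak, C.~McDiarmid. On the power of two choices: Balls and bins in continuous time. \emph{Ann. Appl. Probab.} 15(3), 2005.
\bibitem[LM06]{LM06} M.~Luczak, C.~McDiarmid. On the maximum queue length in the supermarket model. \emph{Ann. Probab.} 34(2), 2006.
\bibitem[LS22]{LS22} D.~Los, T.~Sauerwald. Balanced allocations with incomplete information: The power of two queries. \emph{ITCS}, 2022.
\bibitem[McD89]{M89} C.~McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
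\bibitem[PTW15]{PTW15} Y.~Peres, K.~Talwar, U.~Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. \emph{Random Struct. Algorithms} 47(4), 2015.
\bibitem[TW14]{TW14} K.~Talwar, U.~Wieder. Balanced allocations: A simple proof for the heavily loaded case. \emph{ICALP}, 2014.
\bibitem[V\"oc03]{V03} B.~V\"ocking. How asymmetry helps load balancing. \emph{J. ACM} 50(4), 2003.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:major}.}\label{app:major}

Let $S_k(x)$ be the sum of the $k$ largest entries of a sorted integer vector $x$. Then
\[
S_k(x\oplus i)=S_k(x)+\one\{x_i\ge x_k\}.
\]
In particular, $x\oplus i\preceq x\oplus j$ for $i\ge j$.

Next, let $x\preceq y$ and suppose that $S_k(x\oplus i)>S_k(y\oplus i)$. Then $S_k(x)=S_k(y)$, $x_i\ge x_k$ and $y_i<y_k$. Hence $i>k$ and $x_k=\dots=x_i$. From $S_{k-1}(x)\le S_{k-1}(y)$ we also get $x_k\ge y_k$. It follows that $S_i(x)=S_k(x)+(i-k)x_k>S_i(y)$, a contradiction. So $\oplus i$ preserves $\preceq$.

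Negating and reversing vectors preserves $\preceq$ and turns $\oplus i$ into $\ominus(n+1-i)$. Altogether, for $x\preceq y$ and $j\le i$,
\[
x\oplus i\preceq y\oplus j\qquad\text{and}\qquad x\ominus j\preceq y\ominus i .
\]
This proves (a). Under both deletion rules, the probability of hitting rank $i$ is non-increasing in $i$. The deleted rank can thus be coupled to be at most a uniform rank, which proves (b).

For (c), first suppose that the paths differ at a single time. Then $m$ has a deletion followed by an insertion, where $m'$ has the opposite order. Run the two processes identically up to these steps. Label the bins, let $z$ be the common vector, and use the same deleted bin $c$ and the same $d$ choices in both processes. Each process arrives at $z-e_c+e_i$ for one of the choices $i$. The process that deletes first takes a choice that is least loaded in $z-e_c$. Its vector is therefore majorized by the other one, and by (a) this relation can be maintained until the end.

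In general, if $m\ne m'$, choose a time $s$ that minimizes $m(s)$ subject to $m(s)<m'(s)$. By parity, $m'(s)\ge m(s)+2$. A neighboring time with load $m(s)-1$ would also lie strictly below $m'$, contradicting minimality. So $m(s-1)=m(s+1)=m(s)+1$, and raising $m(s)$ by two gives a path that is still at most $m'$. Finitely many such changes turn $m$ into $m'$. Composing the corresponding couplings proves (c). \qed

\section{Proof of Lemma~\ref{lem:drift}.}\label{app:drift}

Consider a single step that takes the potential from $\Gamma$ to $\Gamma'$, and condition on the current vector $y$. Put $u_i=\alpha(y_i-\mu)$ and $g_i=\sinh u_i$. Let $I$ be the chosen rank and $\pi_i=\PP[I=i]$. The step adds $\pm\alpha(\one\{I=i\}-1/n)$ to $u_i$, with the plus sign for an insertion. We have $\E[(\one\{I=i\}-1/n)^2]\le\max_j\pi_j$. Also, $\cosh(u+v)\le\cosh u+v\sinh u+v^2\cosh u$ for $|v|\le1$. With $J$ a uniform rank, these bounds give
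\begin{equation}\label{eq:taylor}
\E[\Gamma']-\Gamma\le\pm\frac\alpha n\bigl(\E[g_I]-\E[g_J]\bigr)+\alpha^2\,\Gamma\max_j\pi_j .
\end{equation}
For a deletion the first term vanishes, so $\E[\Gamma']\le e^{\alpha^2/n}\Gamma$.

For an insertion we use the inequality
\[
\sinh w-\sinh u\ge(w-u)\,\frac{\sinh w}{2w}\qquad\text{for }w>0\text{ and }u<w .
\]
For $u\ge0$ and for $u\le-w$, it follows from the monotonicity of $\sinh(z)/z$ on $z>0$. For $-w<u<0$, the left-hand side is at least $\sinh w$, which suffices. Since $\E[u_J]=0$, we obtain
\[
\E|\sinh w-g_J|\ge\frac{\sinh w}{2w}\,\E[(w-u_J)^+]\ge\tfrac12\sinh w .
\]
By symmetry, $\E|\sinh w-g_J|\ge\frac12|\sinh w|$ for all real $w$. Let $J'$ be an independent copy of $J$. As $d\ge2$ and $|\sinh u|\ge\cosh u-1$,
\[
\E[g_I]-\E[g_J]\le\E[\min\{g_J,g_{J'}\}]-\E[g_J]=-\tfrac12\E|g_J-g_{J'}|\le-\tfrac14\E|g_J|\le-\tfrac14(\Gamma-1).
\]
With $\max_j\pi_j\le d/n$ and $\alpha\le1/(8d)$, inequality \eqref{eq:taylor} now gives $\E[\Gamma']\le e^{-\alpha/(8n)}\Gamma+\alpha/(4n)$.

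Put $\psi(u)=\alpha^2D(u,s)-\alpha A(u,s)/8$. Iterating the two one-step bounds yields
\[
\E[\Gamma_\alpha(s)\mid y(r)]\le e^{\psi(r)}\,\Gamma_\alpha(r)+\frac\alpha{4n}\sum_{\substack{r<u\le s\\ u\text{ insertion}}}e^{\psi(u)} .
\]
In this sum, $nA(u,s)$ takes each value in $\N_0$ at most once. Part (a) follows from $D(u,s)\le D(r,s)$ and $\frac\alpha{4n}\sum_{j\ge0}e^{-\alpha j/(8n)}\le3$.

For (b), inequality \eqref{eq:reg} gives $D(u,s)\le(A(u,s)+1)/\rho$. Since $\alpha\le\rho/16$, we get $\psi(u)\le\alpha(1-A(u,s))/16$. The claim follows from $e^{\alpha/16}\le2$ and $e^{\alpha/16}\frac\alpha{4n}\sum_{j\ge0}e^{-\alpha j/(16n)}\le5$. \qed

\end{document}
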